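# A short proof of the loss bound for predictors that specialize

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online prediction with experts that may abstain. Freund, Schapire, Singer and Warmuth showed that an algorithm with a one-round relative entropy guarantee can be converted to this setting together with its loss bound. We prove their theorem, with the same algorithm and constants, by applying the inequality of arithmetic and geometric means once, to the final weights. The proof tracks no potential function and assigns no fictitious predictions to sleeping experts. We also verify the one-round guarantee from scratch for the log, absolute and square losses. The ingredients are classical, and the contribution is a more direct arrangement of them.

## 1 Introduction

We consider algorithms that combine the advice of *specialists*: experts that predict on some rounds and sleep through the others. The model is due to Blum [1]. Freund, Schapire, Singer and Warmuth [5] gave a general way to adapt an *insomniac* algorithm, which expects advice from every expert, to this model. Their main theorem [5, Equation (8)] bounds the loss of the adapted algorithm relative to any fixed mixture of specialists. Its best known instance [5, Theorem 1] concerns the Bayes algorithm and the log loss.

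The original proof is an amortized analysis. It computes the change of a relative entropy on each round and rewrites it in terms of relative entropies between distributions conditioned on the awake set. It then applies the insomniac guarantee, sums over rounds, and discards the last relative entropy as nonnegative.

The simplest alternative we know is the "abstention trick" of Chernov and Vovk [3], used by Koolen, Adamskiy and Warmuth [8] and presented concisely by Mourtada and Maillard [10, Section 4.1]. One declares that sleeping specialists repeat the learner's prediction, resolves the circularity in this definition, and invokes the cumulative bound for ordinary experts. This proves the log loss theorem. For other losses the weights of sleeping specialists can change [10, Remark 2], so the algorithm analyzed is no longer that of [5]. Devaine, Gaillard, Goude and Stoltz [4] give a compact analysis of the exponential updates of [5] for bounded convex losses. Their bounds have a different form and do not cover an arbitrary insomniac algorithm.

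In this paper, we obtain the general theorem from a single chain of inequalities. The final weight of a specialist is its initial weight times the factors it collected while awake. The final weights sum to one, which bounds a weighted geometric mean of them. Grouping the factors in this mean by round gives the theorem. Compared with [5], this dispenses with the intermediate relative entropies and the identity relating them to their conditioned versions. Compared with the abstention trick, it dispenses with the auxiliary game and the appeal to a cumulative expert bound, whose own proof already contains the one convexity step that we use.

The gain is modest, since the earlier proofs are short, and we do not claim a new principle. Reading a loss bound off the final weights goes back to Littlestone and Warmuth [9] and Vovk [11]. Products of per-specialist factors appear in Chernov and Vovk [3]. The convexity step is the standard easy half of the Donsker–Varadhan formula, and the logarithm of our chain contains the sum that [5] reaches by telescoping. Our point is that this elementary argument proves the abstract theorem directly, including its comparison with averaged predictions.

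Section 2 fixes the model. Section 3 gives the proof, first for the log loss and then in general, and treats the absolute and square losses. Section 4 recovers the bounds used in the applications of [5].

## 2 The specialist framework

There are $N$ specialists, and each round $t=1,\dots,T$ runs as follows:

1. An adversary reveals the set $E_t\subseteq\{1,\dots,N\}$ of awake specialists and their predictions $x_{t,i}\in[0,1]$.
2. The learner predicts $\hat y_t\in[0,1]$.
3. The adversary reveals $y_t\in[0,1]$, and the learner pays $L(\hat y_t,y_t)\in[0,\infty]$.

Let $\Delta_N$ be the probability simplex. For $\mathbf u\in\Delta_N$ write $u(E)=\sum_{i\in E}u_i$, and when this is positive let $\mathbf u^E=(u_i/u(E))_{i\in E}$. For predictions, $\mathbf x^E=(x_i)_{i\in E}$ is the plain restriction. The relative entropy is $\mathrm{RE}(\mathbf u\|\mathbf p)=\sum_i u_i\ln(u_i/p_i)$. Terms with coefficient zero and factors with exponent zero are always omitted.

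A mixture $\mathbf v$ is charged a *comparison loss* $L_{\mathbf v}(\mathbf x,y)\in[0,\infty]$. Our argument allows any such function. The two used in [5] are:

- **Average loss:** $L^{I}_{\mathbf v}(\mathbf x,y)=\sum_i v_iL(x_i,y)$.
- **Loss of the average prediction:** $L^{II}_{\mathbf v}(\mathbf x,y)=L(\mathbf v\cdot\mathbf x,y)$.

## 3 Design and analysis of specialist algorithms

The algorithms below keep weights $\mathbf p_t\in\Delta_N$, starting from an arbitrary prior $\mathbf p_1$. If a rule calls for division by zero, the weights stay as they are, and an undefined prediction may be chosen freely.

Our tool is the weighted inequality of arithmetic and geometric means, $\sum_i u_iz_i\ge\prod_i z_i^{u_i}$ for $z_i\ge0$. Let $\mathbf u\in\Delta_N$ have support $S$. Taking $z_i=p_{T+1,i}/u_i$ gives

$$
1\;\ge\;\sum_{i\in S}p_{T+1,i}\;\ge\;\prod_{i\in S}\left(\frac{p_{T+1,i}}{u_i}\right)^{u_i}. \tag{1}
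$$

### 3.1 Log loss

We begin with an example, on which the general proof does not depend. Outcomes lie in $\{0,1\}$, and $L(x,1)=-\ln x$, $L(x,0)=-\ln(1-x)$.

Algorithm **SBayes** predicts $\hat y_t=\mathbf p_t^{E_t}\cdot\mathbf x_t^{E_t}$. It multiplies each awake weight by $x_{t,i}/\hat y_t$ if $y_t=1$, and by $(1-x_{t,i})/(1-\hat y_t)$ if $y_t=0$. Sleeping weights are left alone. By the choice of $\hat y_t$, the total weight is preserved.

**Theorem 1** ([5, Theorem 1]) *On every sequence of rounds and for every $\mathbf u\in\Delta_N$, **SBayes** satisfies*

$$
\sum_{t=1}^T u(E_t)L(\hat y_t,y_t)\le\sum_{t=1}^T\sum_{i\in E_t}u_iL(x_{t,i},y_t)+\mathrm{RE}(\mathbf u\|\mathbf p_1).
$$

**Proof:** We may assume that the right side is finite, so that the specialists in $S$ have finite losses and positive weights throughout. For either outcome, the update factor is $e^{L(\hat y_t,y_t)-L(x_{t,i},y_t)}$. Hence, for $i\in S$,

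$$
p_{T+1,i}=p_{1,i}\,e^{R_i},\qquad R_i=\sum_{t:\,i\in E_t}\bigl(L(\hat y_t,y_t)-L(x_{t,i},y_t)\bigr).
$$

Substituting in (1) gives $\sum_{i\in S}u_iR_i\le\mathrm{RE}(\mathbf u\|\mathbf p_1)$, which is the claim. ∎

### 3.2 The general case

An insomniac algorithm is a pair of maps, defined for any number of experts. From a probability vector $\mathbf p$ and advice $\mathbf x$ it predicts $\hat y=\mathrm{pred}(\mathbf p,\mathbf x)$. After seeing $y$ it moves to the probability vector $\mathbf p'=\mathrm{update}(\mathbf p,\mathbf x,y)$. Figure 1 shows its specialist version.

> **On round** $t=1,\dots,T$:
>
> 1. Predict $\hat y_t=\mathrm{pred}(\mathbf p_t^{E_t},\mathbf x_t^{E_t})$.
> 2. Receive $y_t$ and compute $\mathbf p'=\mathrm{update}(\mathbf p_t^{E_t},\mathbf x_t^{E_t},y_t)$.
> 3. Set $p_{t+1,i}=p_t(E_t)\,p'_i$ for $i\in E_t$, and $p_{t+1,i}=p_{t,i}$ for $i\notin E_t$.
>
> Figure 1: The conversion of [5].

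The hypothesis of the theorem [5, Equation (6)] is that, for some constants $a,b>0$ and all $\mathbf p,\mathbf x,y,\mathbf v$,

$$
\mathrm{RE}(\mathbf v\|\mathbf p)-\mathrm{RE}(\mathbf v\|\mathbf p')\ge aL(\hat y,y)-bL_{\mathbf v}(\mathbf x,y).
$$

We require it only when $\mathrm{RE}(\mathbf v\|\mathbf p)$ and $L_{\mathbf v}(\mathbf x,y)$ are finite. In terms of the *update factors* $\rho_i=p'_i/p_i$, its left side is $\sum_iv_i\ln\rho_i$, so the hypothesis reads

$$
\prod_i\rho_i^{\,v_i}\;\ge\;e^{\,aL(\hat y,y)-bL_{\mathbf v}(\mathbf x,y)}. \tag{2}
$$

**Theorem 2** ([5, Equation (8)]) *Suppose that an insomniac algorithm satisfies (2). Then on every sequence of rounds and for every $\mathbf u\in\Delta_N$, its specialist version satisfies*

$$
\sum_{t=1}^T u(E_t)L(\hat y_t,y_t)\le\frac ba\sum_{t=1}^T u(E_t)\,L_{\mathbf u^{E_t}}(\mathbf x_t^{E_t},y_t)+\frac1a\,\mathrm{RE}(\mathbf u\|\mathbf p_1).
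$$

**Proof:** Assume that the right side is finite. Ignore rounds with $u(E_t)=0$, which affect neither the claim nor the weights in $S$.

The two rescalings in Figure 1 cancel, so round $t$ multiplies an awake weight by its insomniac factor $\rho_{t,i}$. The weights in $S$ start positive and remain so, because (2) with $\mathbf v=\mathbf u^{E_t}$ excludes a zero factor. By (1),

$$
\begin{aligned}
1&\ge\prod_{i\in S}\Bigl(\frac{p_{1,i}}{u_i}\prod_{t:\,i\in E_t}\rho_{t,i}\Bigr)^{u_i}
=e^{-\mathrm{RE}(\mathbf u\|\mathbf p_1)}\prod_t\prod_{i\in E_t}\rho_{t,i}^{\,u_i}\\
&\ge e^{-\mathrm{RE}(\mathbf u\|\mathbf p_1)}\prod_t\exp\Bigl(u(E_t)\bigl[aL(\hat y_t,y_t)-bL_{\mathbf u^{E_t}}(\mathbf x_t^{E_t},y_t)\bigr]\Bigr),
\end{aligned}
$$

where the last step is (2) raised to the power $u(E_t)$. Take logarithms and divide by $a$. ∎

The chain contains two inequalities. The second is the hypothesis. Some form of the first is unavoidable, since for $T=0$ the theorem asserts $\mathrm{RE}(\mathbf u\|\mathbf p_1)\ge0$, which is equivalent to the inequality of the means.

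The Bayes factors $\rho_i=e^{L(\hat y,y)-L(x_i,y)}$ satisfy (2) with equality for $a=b=1$ and $L^I$, so Theorem 2 contains Theorem 1. For the other two algorithms of [5], that paper takes the hypothesis from earlier work. We verify it here, by the usual calculations, so that the concrete bounds are also self-contained. Both updates have the form $\rho_i=e^{-g_i}/Z$ with $Z=\sum_jp_je^{-g_j}$, and therefore

$$
\prod_i\rho_i^{\,v_i}=e^{-\mathbf v\cdot\mathbf g}/Z. \tag{3}
$$

### 3.3 Absolute loss

Let $L(\hat y,y)=|\hat y-y|$ with $y\in\{0,1\}$. In this case $L^I=L^{II}$. Fix $\eta>0$ and put $a=2\ln\frac{2}{1+e^{-\eta}}$. The algorithm of Vovk [11] and Cesa-Bianchi et al. [2] uses $g_i=\eta|x_i-y|$. Writing $r=\mathbf p\cdot\mathbf x$, it predicts any $\hat y\in[0,1]$ with

$$
1+\frac1a\ln\bigl(r+(1-r)e^{-\eta}\bigr)\le\hat y\le-\frac1a\ln\bigl(1-r+re^{-\eta}\bigr).
$$

Its specialist version is **SAbs**.

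Convexity gives $e^{-\eta z}\le1-z+ze^{-\eta}$ on $[0,1]$. Together with the constraints on $\hat y$, this yields

$$
\begin{aligned}
Z&\le1-r+re^{-\eta}\le e^{-a\hat y}&&\text{if }y=0,\\
Z&\le r+(1-r)e^{-\eta}\le e^{-a(1-\hat y)}&&\text{if }y=1.
\end{aligned}
$$

Thus $1/Z\ge e^{a|\hat y-y|}$, and (3) gives (2) with $b=\eta$. By Theorem 2,

$$
\sum_t u(E_t)\,|\hat y_t-y_t|\le\frac\eta a\sum_t u(E_t)\,\bigl|\mathbf u^{E_t}\cdot\mathbf x_t^{E_t}-y_t\bigr|+\frac1a\,\mathrm{RE}(\mathbf u\|\mathbf p_1).
$$

This is [5, Equation (10)], with the restriction to $E_t$ made explicit.

### 3.4 Square loss

Let $L(\hat y,y)=(\hat y-y)^2$ and $0<\eta<2$. The exponentiated gradient algorithm of Kivinen and Warmuth [7] predicts $\hat y=\mathbf p\cdot\mathbf x$ and uses $g_i=\lambda x_i$, where $\lambda=2\eta(\hat y-y)$. Its specialist version is **SEG**.

We bound $Z$ by Hoeffding's argument [6]. The function $\varphi(s)=\ln\sum_ip_ie^{-sx_i}$ has $\varphi(0)=0$ and $\varphi'(0)=-\hat y$. Its second derivative is the variance of a distribution on $[0,1]$, so it is at most $1/4$. Hence $\ln Z=\varphi(\lambda)\le-\lambda\hat y+\lambda^2/8$.

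Put $d=\hat y-y$ and $c=\mathbf v\cdot\mathbf x-y$. The logarithm of (3) is then at least

$$
\lambda(d-c)-\frac{\lambda^2}{8}
=\eta d^2-\frac{2\eta}{2-\eta}\,c^2+\frac{\eta(2-\eta)}2\Bigl(d-\frac{2c}{2-\eta}\Bigr)^2 .
$$

Dropping the last term proves (2) for $L^{II}$, with $a=\eta$ and $b=2\eta/(2-\eta)$. Theorem 2 now gives the bound of [5, Section 3.4]:

$$
\sum_t u(E_t)(\hat y_t-y_t)^2\le\frac2{2-\eta}\sum_t u(E_t)\bigl(\mathbf u^{E_t}\cdot\mathbf x_t^{E_t}-y_t\bigr)^2+\frac1\eta\,\mathrm{RE}(\mathbf u\|\mathbf p_1).
$$

## 4 Applications

Each application in [5] compares the learner with a set $S$ of $k$ specialists, exactly one of which is awake on each round. Let $L_S$ be their combined loss. Taking $\mathbf u$ uniform on $S$ gives, for either comparison loss,

$$
\sum_tL(\hat y_t,y_t)\le\frac ba\,L_S+\frac Ca,\qquad C=\sum_{i\in S}\ln\frac1{k\,p_{1,i}}.
$$

Here (1) says only that $k$ nonnegative numbers with sum at most one have product at most $k^{-k}$. The three constructions of [5] have the following values of $C$.

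- **Markov models.** A binary lookup table of order $n$ selects $2^n$ of $2^{n+1}$ specialists. With the uniform prior, $C=2^n\ln2$.
- **Decision graphs.** A pruning selects its $k$ terminal edges from the $m$ edge specialists. With the uniform prior, $C=k\ln(m/k)$.
- **Switching experts.** A specialist follows one of $M$ experts during an interval $[s,t]$. Its prior weight is $\nu(t)/(tM)$, where $\nu$ is a distribution on the positive integers. There are countably many specialists, but the proof of Theorem 1 applies unchanged because $S$ is finite. For segments ending at $t_1,\dots,t_k$, we get $C=k\ln(M/k)+\sum_j\ln\bigl(t_j/\nu(t_j)\bigr)$.
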